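# Rectified Tight Frames with a Fixed Threshold Are Universal Classifiers Outside a Ball, in Dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks built on a tight frame, with one fixed threshold in place of learned biases, are known not to be universal approximators. We determine how far this lower bound extends, for equal-norm frames, a ReLU with a positive threshold and an unconstrained output layer. For convex losses it extends everywhere: every open set carries two disjoint classes whose Fisher ratio is zero after every such frame contraction. For the classification error in dimension $d\ge3$, it stops at the ball on which all neurons vanish. Outside this ball, the networks are dense in $L^q$ for every $q<1$ and every compactly supported distribution, and they approach the Bayes error. This fails in dimension 2. For $d\ge 3$, we also remove the biases of a two-layer classifier at a polynomial cost in width, when its weights and the data are polynomially bounded, and when the margin and the activation probability of a random neuron are at least inverse polynomial.

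## 1 Introduction

Experiments in *Tight frame contractions in deep networks* (Anonymous, 2020) show that two-layer image classifiers lose little accuracy when their hidden layer is a tight frame with no learned bias. That paper also proves that, with a modulus, such networks cannot approximate $\|x\|^2$ in mean square. It states an extension to the ReLU and the soft-thresholding under bounds on the norms of the frame vectors, and suggests that universal approximation may have little to do with the observed accuracy. Its revised version (Zarka et al., 2021) trains frames with equal norms. It also proves that, for a fixed threshold and bounded rows, some noiseless binary problem has a classification error of at least $1/4$ at every width.

This paper asks how far these lower bounds can be strengthened. A zero threshold gives homogeneous neurons, whose limitations are well understood (Basri et al., 2019; Zhang et al., 2025). A positive threshold breaks homogeneity, but classical density theorems do not apply to it. They need a variable bias or a variable weight norm (Stinchcombe & White, 1990; Hornik, 1993; Leshno et al., 1993). In an equal-norm frame both are frozen. A neuron then has $d-1$ parameters, while the target is a function of $d$ variables.

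The missing parameter appears as a wave equation, which every network satisfies. It obstructs all convex losses. Our main result is that it does not obstruct classification in dimension $d\geq3$, because a network can match a target outside a set of small probability and restore the equation with large values on that set.

The proof borrows a device from harmonic analysis. For $q<1$, the constant 1 is a limit in $L^q$ of trigonometric polynomials with zero mean, so small sets of frequencies can span large spaces (de Leeuw, 1976; Shapiro, 1978; Kozma & Olevskii, 2001). Peetre (1975) showed similarly that a function and its derivative decouple in $L^q$. We apply this device twice, at well separated frequencies as in Nash (1954). What is new is its use to measure the curvature of the boundary of the set of active neurons, which reveals $\|x\|$.

For equal-norm frames with a thresholded ReLU and an unconstrained output layer, our contributions are:

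- Two disjoint classes, in any open set, whose means no frame separates. In the plane, a second example forces a classification error close to $1/2$.
- For $d\geq3$, the closure of the networks in $L^q$ for $q<1$, and their exact optimal classification error for every distribution.
- For $d\geq3$, a polynomial bound on the width needed to remove biases, under boundedness, margin and activation hypotheses.

Section 2 defines the networks and gives the lower bounds. Section 3 states the universality results. Proofs are in the appendices.

## 2 Lower Bounds for Tight Frame Contractions

### 2.1 Two-Layer Networks with a Fixed Threshold

A normalized tight frame is a matrix $F\in\mathbb R^{p\times d}$ with $F^TF=\mathrm{Id}$, whose rows are $\sqrt{d/p}\,u_m$ for unit vectors $u_m$. A bias-free network computes
$$W\rho Fx+b,\qquad \rho(s)=\max(s-\lambda,0),\qquad \lambda=\alpha\sqrt{d/p},$$
where $\alpha>0$ is fixed, and $W\in\mathbb R^{C\times p}$ and $b\in\mathbb R^C$ are free. It predicts the index of its largest output, with ties broken in a fixed order. For two classes $y=\pm1$, we use the sign of a scalar output.

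Dividing $x$ by $\alpha$, we suppose from now on that $\alpha=1$. Each hidden coefficient is then proportional to a neuron
$$\rho_u(x)=\max(\langle u,x\rangle-1,0),\qquad \|u\|=1 .$$
Let $V$ be the linear span of the neurons. Tightness does not restrict it: we may complete each of $m$ directions into an orthonormal basis, scale by $m^{-1/2}$, and obtain a normalized tight frame with $p=md$. The scalar outputs of networks are thus exactly the elements of $V+\mathbb R$.

A soft-thresholding neuron is $\rho_u-\rho_{-u}\in V$, so lower bounds for the ReLU also apply to it. We write $B_R=\{\|x\|\le R\}$. All neurons vanish on $B_1$.

### 2.2 Classes with a Zero Fisher Ratio

Every $f\in V+\mathbb R$ satisfies, in the sense of distributions,
$$\mathcal Lf=\sum_{i,j}(x_ix_j-\delta_{ij})\,\partial_i\partial_jf=0. \tag{1}$$
Outside $B_1$ this is a wave equation, in which the radius plays the role of time. The following theorem derives its consequence for the Fisher ratio, which vanishes when class means coincide. The results of this section are proved in Appendix A.

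**Theorem 2.1.** *Let $d\geq2$ and let $U\subset\mathbb R^d$ be open and non-empty. There are two equiprobable classes $y=\pm1$, with continuous densities compactly supported in $U$ and zero Bayes error, such that for every normalized tight frame*
$$\mathbb E(\rho Fx\mid y=1)=\mathbb E(\rho Fx\mid y=-1).$$
*Hence $\mathbb E\,\ell(yf(x))\ge\ell(0)$ for every convex loss $\ell$ and every $f\in V+\mathbb R$. Moreover, $\|x\|^2$ is at a positive $L^1(U)$ distance from $V+\mathbb R$.*

For these classes, the zero network is a global minimizer of the logistic loss at every width.

**Unequal norms** If the row norms are only bounded above and below, the effective thresholds range over an interval $[t_0,t_1]$, with $0<t_0<1<t_1$. Let $V'$ be the span of the functions $\max(\langle u,x\rangle-t,0)$ with $\|u\|=1$ and $t\in[t_0,t_1]$. Away from the origin, the lower bound then depends on the parity of $d$. The mechanism is that of the interior problem for the Radon transform (Natterer, 1986).

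**Proposition 2.2.** *If $d$ is even, $V'$ is dense in $C(K)$ for every compact $K$ disjoint from $B_{t_1}$. If $d\geq 3$ is odd, every open spherical shell centered at 0 and outside $B_{t_1}$ carries two classes with zero Bayes error, on which each $f\in V'$ has equal means.*

**Classification error** We now return to equal norms. In the plane, the obstruction also affects the classification error.

**Proposition 2.3.** *Let $U\subset\mathbb R^2\setminus B_1$ be open and non-empty, and let $\varepsilon>0$. There are a density supported in $U$ and a label $y(x)\in\{\pm1\}$ for which every network has an error of at least $1/2-\varepsilon$.*

A modulus also gives errors close to $1/2$, in every dimension. Its output is affine along each ray, so it cannot classify many alternating shells. The next section shows that a positive threshold behaves differently as soon as $d\ge3$.

## 3 Universal Classification without Learned Biases

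### 3.1 Approximation Outside a Ball

For $0<q<1$, the space $L^q(\mu)$ has the metric $\int|f-h|^q\,d\mu$. Convergence in this metric implies convergence in probability, which is enough for classification. The following theorem shows that equation (1) leaves no trace in the closure of $V$. The measure need not have a density.

**Theorem 3.1.** *Let $d\ge3$, $0<q<1$, and let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. The closure of $V$ in $L^q(\mu)$ is*
$$\{h\in L^q(\mu)\ :\ h=0\ \ \mu\text{-almost everywhere on }B_1\}.$$
*The closed span of the soft-thresholding neurons consists of the $h\in L^q(\mu)$ that agree almost everywhere with an odd Borel function vanishing on $B_1$.*

**Corollary 3.2.** *Let $d\geq3$, and let $(x,y)$ have any distribution on $\mathbb R^d\times\{1,\dots,C\}$. The infimum of the error of bias-free ReLU networks is the smallest error of a measurable classifier that is constant on $B_1$. It exceeds the Bayes error by at most $(1-1/C)\,\mathbb P(x\in B_1)$.*

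Both are proved in Appendix C. The corollary locates the lower bound of Zarka et al. (2021). For a positive threshold and $d\geq3$, a noiseless binary example with error at least $1/4$ must put at least half of its mass in the ball where all neurons vanish.

This ball is negligible for the Gaussian mixtures of Anonymous (2020). In the original units it has radius $\alpha$. A mixture with component covariance $\sigma^2\mathrm{Id}$ has a density bounded by $(2\pi\sigma^2)^{-d/2}$. Multiplying by the volume of the ball bounds the excess error by
$$\big(e\alpha^2/(\sigma^2d)\big)^{d/2},$$
whatever the number and the positions of the centroids.

**Fisher ratio and linear separability** Take the classes of Theorem 2.1, with $d\ge3$ and $U$ disjoint from $B_1$. Theorems 2.1 and 3.1 give
$$\inf_{f\in V+\mathbb R}\mathbb E|y-f(x)|^q=\begin{cases}1&\text{if } q\ge1,\\ 0&\text{if } 0<q<1.\end{cases}$$
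The range of exponents is therefore sharp. The Fisher ratio of $\rho Fx$ is zero for every frame, and yet linear classifiers on $\rho Fx$ reach an arbitrarily small error.

Such classifiers must take large values. Since $\mathbb E(yf(x))=0$, if $yf(x)\geq1$ with probability at least $1-\varepsilon$, then the supremum of $|f|$ on the data is at least $(1-\varepsilon)/\varepsilon$.

### 3.2 Removing Biases with a Polynomial Width

We now bound the width. The reference classifier is a two-layer network with arbitrary biases and Lipschitz non-linearities:
$$g(x)=\sum_{j=1}^n\varphi_j(\langle w_j,x\rangle)\in\mathbb R^C,\qquad\|w_j\|=1. \tag{2}$$
We suppose that each coordinate of each $\varphi_j$ is $n$-Lipschitz and has absolute value at most $n$ at 0. Let $\kappa_d(r)$ be the probability that a uniformly random neuron is active at a point of norm $r$.

**Theorem 3.3.** *There is an absolute constant $A$ with the following property. Let $d\ge3$, $n\geq\max(d,C)$, and let $g$ be as in (2). Suppose that $r\le\|x\|\le n$ almost surely, with $\kappa_d(r)\geq1/n$. Then a bias-free ReLU network of width $p\le n^A$ has an error of at most*
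$$\mathbb P\Big(g_y(x)<\max_{c\ne y}g_c(x)+\frac1n\Big)+\frac1n .$$

Standardized data typically have a norm of order $\sqrt d$, where $\kappa_d$ stays bounded below as $d$ grows. A dependence on $\kappa_d$ is necessary. If $x$ is uniform on the sphere of radius $r$ and $y=\operatorname{sign}(x_1)$, the prediction is constant outside a set of probability at most $p\,\kappa_d(r)$. An error below $1/4$ thus requires $p\geq1/(4\kappa_d(r))$, even for this linear problem.

**Construction** Both theorems of this section follow from the next proposition, whose bound does not depend on $d$.

**Proposition 3.4.** *For each $q\in(0,1)$ there is a constant $A$ with the following property. Let $d\ge3$ and $n\geq2$, let $u,w$ be unit vectors, and let $\varphi:\mathbb R\to\mathbb R$ be $n$-Lipschitz with $|\varphi(0)|\le n$. For every probability measure $\mu$ on $B_n$, some $f\in V$ with at most $n^A$ neurons satisfies*
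$$\int\big|\rho_u(x)\,\varphi(\langle w,x\rangle)-f(x)\big|^q\,d\mu(x)\le\frac1n .$$

The proof, in Appendix B, takes place in $\mathbb R^3$. The neurons active at $x$ form a spherical cap, which determines $x$. Summing neurons along a parallel detects the longitudes at which the boundary of the cap crosses this parallel. A first rapid modulation, over nearby parallels, gives access to the slope of the boundary. A second one gives its curvature. Longitude, slope and curvature determine the cap, so any Lipschitz target can then be synthesized by a Fourier series. The modulations create large errors only on thin sets.

## 4 Conclusion

For equal-norm frames with a thresholded ReLU, the failure of universal approximation extends to every open set and every convex loss. In dimension $d\geq3$, it extends neither to $L^q$ with $q<1$ nor to the classification error, outside the ball where all neurons vanish. The Fisher ratio can thus be zero for classes that are almost linearly separable.

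These results concern expressivity. By Theorem 2.1, minimizing a logistic loss need not find the classifiers that we construct. Our frames are not convolutional, and the output matrix must be free: with the factorization $W=W'F^T$ used in the experiments, a binary score is monotone along the direction $W'$. The exponent in Theorem 3.3 is large, and we have not tried to optimize it. Its best value remains open.

## A Proofs of the Lower Bounds

**Proof of Theorem 2.1.** For a unit vector $u$ and $s=\langle u,x\rangle$, we have $\mathcal L[\varphi(s)]=(s^2-1)\varphi''(s)$. For a neuron, $\varphi''$ is the Dirac mass at 1, which proves (1). On the other hand, $\mathcal L\|x\|^2=2(\|x\|^2-d)$.

Choose a real $v\in C_c^\infty(U)$ with $\int v\,(\|x\|^2-d)\,dx\neq0$, and let $\psi=\mathcal L^*v$, where $\mathcal L^*$ is the formal adjoint. Then $\int\psi f=0$ for all $f\in V+\mathbb R$, whereas $\int\psi\|x\|^2\ne0$. Since $\psi$ is bounded, this proves the last claim.

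In particular, $\psi\neq0$ and $\int\psi=0$. Take as class densities the positive and negative parts of $\psi$, divided by their common integral. They are never both positive, and they give the same mean to each $f\in V+\mathbb R$. Hence $\mathbb E(yf(x))=0$, and Jensen's inequality concludes. ∎

**Proof of Proposition 2.2.** Let $r=\|x\|>t$ and let $Y$ be a spherical harmonic of degree $m$. The Funk–Hecke formula gives, for a constant $c_d>0$,
$$\int\max(\langle u,x\rangle-t,0)\,Y(u)\,du=c_d\,Y(x/r)\int_{t/r}^1(rs-t)\,w(s)\,ds. \tag{3}$$
Here $w(s)=P_m(s)(1-s^2)^{(d-3)/2}$, and $P_m$ is a polynomial with the parity of $m$ and $P_m(1)=1$.

Suppose that $d$ is even and that a signed measure $\nu$ on $K$ annihilates $V'$. Integrating (3) against $\nu$ and differentiating twice in $t$ gives
$$\int Y(x/r)\,r^{-1}w(t/r)\,d\nu(x)=0\qquad\text{for } t_0<t<t_1 .$$
The left side is analytic for $|t|<\min_Kr$. Hence $w_k\int Y(x/r)\,r^{-1-k}\,d\nu=0$ for each Taylor coefficient $w_k$ of $w$ at 0.

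Write $(1-s^2)^{(d-3)/2}=\sum_j\beta_js^{2j}$. The exponent is not an integer, so $\beta_j\ne0$ and $\beta_{j+1}/\beta_j\to1$. It follows that $w_{m+2j}/\beta_j\to P_m(1)=1$, so $w_{m+2j}\neq0$ for all large $j$. By the Weierstrass theorem in the variable $r^{-2}$, the measure $\nu$ annihilates $Y(x/r)\chi(r)$ for every continuous $\chi$. These products span a dense subspace of $C(K)$. Thus $\nu=0$, and the Hahn–Banach theorem gives the density of $V'$.

If $d\geq3$ is odd, take $m=0$. Then $w$ is a polynomial of degree $d-3$. By (3), the spherical mean of any $f\in V'$ lies, for $r>t_1$, in the span of $r^{1-k}$ for $0\le k\le d-1$. Choose a non-zero continuous radial $\psi$, compactly supported in the shell and orthogonal to these $d$ functions, which include the constants. Its normalized positive and negative parts are the two classes. ∎

**Proof of Proposition 2.3.** A neuron is active at $x$ when its angle lies between
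$$a_\pm=\arg x\pm\arccos(1/\|x\|).$$
The pair $(a_-,a_+)$ is a smooth local coordinate system. Choose small compact intervals $I$ and $J$, with $I$ to the left of $J$, such that $I\times J$ parametrizes a subset of $U$. Split each into $k$ equal pieces. For $s\in[0,1)^2$, let $x_{ij}(s)$ be the point at relative position $s$ in the cell $(i,j)$.

Fix $s$ and an angle $a_*$ between $I$ and $J$. A neuron of angle $a\in[a_*-\pi,a_*)$ is active exactly when $a>a_-$. A neuron of angle $a\in[a_*,a_*+\pi)$ is active exactly when $a<a_+$. For each $f\in V+\mathbb R$, there are therefore affine functions $\ell_i,\ell'_j$ with
$$f(x_{ij})=\ell_i(x_{ij})+\ell'_j(x_{ij}).$$
Arrays of this form make up a vector space of dimension at most $6k$. By Sauer's lemma, they have at most $(k^2+1)^{6k}$ positivity patterns.

By Hoeffding's inequality, a uniformly random labelling agrees with a given pattern on more than $(1/2+\varepsilon)k^2$ points with probability at most $e^{-2\varepsilon^2k^2}$. For $k$ large, independently of $s$, some labelling does so for no pattern. Label the points $x_{ij}(s)$ with the first such labelling in a fixed order. This choice is measurable, since it is defined by semialgebraic conditions on the points. Drawing $s,i,j$ uniformly gives the required density. ∎

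## B Proof of Proposition 3.4

### B.1 Polynomial Reductions

We fix $q$, on which all constants may depend, and work in $\mathbb R^3$ with complex-valued functions. We write $[h]=\int|h|^qd\mu$, which is subadditive in $h$. Until Section B.4, $\mu$ is a rotation invariant probability measure on $B_n$. It is a mixture of uniform measures on spheres, and on the sphere of radius $r$ each $\langle u,x\rangle$ is uniform on $[-r,r]$.

An increasing sequence $(\mathcal A_n)_{n\geq2}$ of sets of functions is *accessible* if there is an $A$ such that, for all $n$, all $h\in\mathcal A_n$ and all such $\mu$, some combination $f$ of at most $n^A$ neurons has $[h-f]\le1/n$. A single set is regarded as a constant sequence. The set of neurons is accessible.

**Lemma B.1.** *Let $(\mathcal B_n)$ be accessible and $(\mathcal A_n)$ increasing. Suppose that there are an integer $A$ and $\theta>0$ such that, for all large $n$, all $h\in\mathcal A_n$ and all $\mu$, we have*
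$$\Big[h-\sum_{j\le n^A}c_jg_j\Big]\le An^{-\theta}$$
*for some $g_j\in\mathcal B_{n^A}$ and $|c_j|\le n^A$. Then $(\mathcal A_n)$ is accessible.*

*Proof.* Given $n\geq2$, apply the hypothesis at $n'=n^M$. A fixed integer $M$ makes $n'$ large enough and gives $An'^{-\theta}\le1/(2n)$. Approximate each $g_j$ using accessibility at the index $n'^{2A+2}$. This adds an error of at most $n'^{-2}\le1/(2n)$, and the number of neurons is polynomial in $n$. ∎

**Lemma B.2.** *The set of indicators $H_u=\mathbf 1_{\langle u,x\rangle>1}$, with $\|u\|=1$, is accessible.*

*Proof.* Let $\delta=n^{-3/(1-q)}$, choose a unit vector $v\perp u$, and set
$$u_\pm=u\cos\delta\pm v\sin\delta,\qquad T=\frac{2\cos\delta\,\rho_u-\rho_{u_+}-\rho_{u_-}}{2(1-\cos\delta)} .$$
On $B_n$ we have $|\langle u_\pm-u,x\rangle|\le n\delta$. Outside the slab $|\langle u,x\rangle-1|\le n\delta$, the three neurons are all active or all inactive, and $T=H_u$. Inside it, $|T-H_u|=O(n/\delta)$. The slab meets only spheres of radius at least $1/2$, so its measure is at most $2n\delta$. Hence $[T-H_u]=O(n^{1+q}\delta^{1-q})=O(1/n)$, and Lemma B.1 applies. ∎

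### B.2 Two Modulations

Let $z=x_1+ix_2$, and for $|\tau|\le1$ let $u(a,\tau)=(\cos\tau\cos a,\cos\tau\sin a,\sin\tau)$. The boundary of the set of active neurons has the equation
$$|z|\cos\tau\,\cos(a-\arg z)+x_3\sin\tau=1. \tag{4}$$
Its discriminant is
$$\Delta(x,\tau)=|z|^2\cos^2\tau-(1-x_3\sin\tau)^2=(\|x\|^2-1)\cos^2\tau-(x_3-\sin\tau)^2 .$$
If $\Delta\le0$, then $H_{u(a,\tau)}(x)$ is almost everywhere constant in $a$. If $\Delta>0$, it is the indicator of the arc $(a_-,a_+)$, where, with the principal logarithm,
$$a_\pm(x,\tau)=\arg z+\operatorname{Im}\log\big(1-x_3\sin\tau\pm i\sqrt\Delta\big).$$
We write $a_\pm^{(l)}=\partial_\tau^la_\pm$, and we need two estimates.

First, on $B_n$ the first three $\tau$-derivatives of $\Delta$ are $O(n^2)$, and the argument of the logarithm has modulus at least $\sqrt\Delta$. The chain rule gives a positive integer $A_0$ such that
$$|a^{(l)}_\pm|\le n^{A_0}\quad\text{for }1\le l\le3,\ x\in B_n,\ \Delta\geq n^{-4}/2. \tag{5}$$

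Second,
$$\mu\big(|\Delta(\cdot,\tau)|\le\delta\big)\le3\sqrt\delta\quad\text{for }\delta\le1/5. \tag{6}$$
Indeed, on spheres of radius $r\le1/2$ we have $\Delta\le-\frac34\cos^21<-1/5$. On the other spheres, the condition confines $(x_3-\sin\tau)^2$ to an interval of length $2\delta$. It thus confines $x_3$ to a set of length at most $2\sqrt{2\delta}$, and the density of $x_3$ is at most 1.

For $j\in\{0,1,2\}$ and $\xi=(\xi_0,\dots,\xi_j)\in\mathbb Z\times\mathbb R^j$, define
$$G_{\xi,\tau}(x)=\mathbf 1_{\Delta(x,\tau)>0}\,\big(e^{i\phi_+}-e^{i\phi_-}\big),\qquad\phi_\pm=\sum_{l=0}^j\xi_l\,a^{(l)}_\pm(x,\tau).$$
Let $\mathcal G_n^j$ be the set of these functions with $\max_l|\xi_l|\le n$ and $|\tau|\le1-j/2$.

**Lemma B.3.** *The sequence $(\mathcal G^j_n)_n$ is accessible for $j=0,1,2$.*

*Proof.* For $j=0$ and $k\in\mathbb Z$,
$$G_{k,\tau}(x)=\int_0^{2\pi}ik\,e^{ika}\,H_{u(a,\tau)}(x)\,da .$$
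For $|k|\le n$, the integrand has total variation $O(n^2)$ in $a$, uniformly in $x$. A Riemann sum with $n^3$ equally spaced points has a uniform error $O(1/n)$. Lemmas B.1 and B.2 settle this case.

We now pass from $j\in\{0,1\}$ to $j+1$. Write the Fejér kernel as
$$\mathcal K_n(\omega)=1-\sum_{0<|m|<n}c_me^{im\omega},\qquad c_m=|m|/n-1.$$
It is non-negative, has mean 1, and is at most $\pi^2/(n\omega^2)$ on $[-\pi,\pi]$. Using this bound for $|\omega|\geq n^{-1/4}$ and Hölder's inequality elsewhere, we get
$$\int_{-\pi}^\pi\mathcal K_n(\omega)^q\,d\omega=O\big(n^{-q/2}+n^{-(1-q)/4}\big). \tag{7}$$

Let $G=G_{\xi,\tau}\in\mathcal G_n^{j+1}$ have phases $\phi_\pm$, and let $N=n^{A_0+8}$. For $0<|m|<n$, obtain $\xi^m$ from $(\xi_0,\dots,\xi_j)$ by adding $mN$ to the last entry, and set
$$\tau_m=\tau+\frac{\xi_{j+1}}{mN},\qquad g_\omega=\sum_{0<|m|<n}c_m\,e^{im\omega}\,G_{\xi^m,\tau_m}.$$
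Since $|\tau_m-\tau|\le n/N\le1/2$, each $G_{\xi^m,\tau_m}$ belongs to $\mathcal G^j_{2nN}$. Between $\tau$ and $\tau_m$, the function $\Delta$ varies by $O(n^3/N)$, which is below $n^{-4}/2$ for large $n$. We split $B_n$ into three regions.

If $\Delta(x,\tau)<-n^{-4}$, then $g_\omega=G=0$.

If $|\Delta(x,\tau)|\le n^{-4}$, we use $|g_\omega-G|\le4n$. By (6), this region contributes $O(1/n)$ to $[g_\omega-G]$.

If $\Delta(x,\tau)>n^{-4}$, then (5) holds between $\tau$ and $\tau_m$. Since $mN(\tau_m-\tau)=\xi_{j+1}$, Taylor's formula gives
$$\sum_{l\le j}\xi^m_l\,a_\pm^{(l)}(x,\tau_m)=\phi_\pm+mN\,a^{(j)}_\pm(x,\tau)+R,$$
where
$$|R|\le n^{A_0}\Big(2n|\tau_m-\tau|+\tfrac12|m|N|\tau_m-\tau|^2\Big)\le3n^{-6}.$$
Summing over $m$ yields
$$g_\omega(x)=\sum_\pm\pm\,e^{i\phi_\pm}\Big(1-\mathcal K_n\big(\omega+Na_\pm^{(j)}(x,\tau)\big)\Big)+O(n^{-5}).$$
Therefore
$$|g_\omega-G|^q\le\sum_\pm\mathcal K_n\big(\omega+Na^{(j)}_\pm\big)^q+O(n^{-5q}).$$
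By (7), the average of the right side over $\omega$ is $O(n^{-\theta})$ for some $\theta\in(0,1)$, uniformly in $x$.

By Fubini's theorem, some $\omega$ has $[g_\omega-G]=O(n^{-\theta})$. Lemma B.1 concludes. ∎

### B.3 Recovering the Input

Let $\mathcal P_n$ be the set of functions $x\mapsto h(z)$, where $h:\mathbb C\to\mathbb R$ is $n$-Lipschitz and vanishes for $|z|\le1$. They are bounded by $n^2$ on $B_n$.

**Lemma B.4.** *The sequence $(\mathcal P_n)$ is accessible.*

*Proof.* Take $\tau=0$, so that $\Delta=|z|^2-1$. Where $\Delta>0$, let $s_\pm=\pm\sqrt\Delta$. Then $|z|\cos(a_\pm-\arg z)=1$ and $|z|\sin(a_\pm-\arg z)=s_\pm$. These identities and two differentiations of (4) in $\tau$ give
$$z=(1-is_\pm)\,e^{ia_\pm},\qquad a'_\pm=\frac{x_3}{s_\pm},\qquad a''_\pm=-\frac{1+(a_\pm')^2}{s_\pm}. \tag{8}$$
Each triple $J_\pm=(a_\pm,a'_\pm,a''_\pm)$ thus determines $z$, and the sign of its last entry tells which of the two it is.

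On $D=\{x\in B_n:\Delta\geq n^{-6}\}$ we have $n^{-3}\le|s_\pm|\le n$. Both triples then belong to
$$\Omega=\{(a,\beta,\gamma):\ a\in\mathbb R/2\pi\mathbb Z,\ |\beta|\le n^{12},\ 1/n\le|\gamma|\le n^{12}\}.$$
Define $\Gamma$ on $\Omega$ by
$$\Gamma(a,\beta,\gamma)=\mathbf 1_{\gamma<0}\ h\Big(\Big(1+i\,\frac{1+\beta^2}{\gamma}\Big)e^{ia}\Big),$$
truncated to $[-n^2,n^2]$. By (8), $\Gamma(J_+)=h(z)$ and $\Gamma(J_-)=0$ on $D$.

The two components of $\Omega$ are at distance $2/n$, so $\Gamma$ has a Lipschitz constant polynomial in $n$. Embed $\Omega$ isometrically in the torus $(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/4n^{12}\mathbb Z)^2$. By McShane's extension theorem and a truncation, $\Gamma$ extends to this torus with the same Lipschitz constant and the same bound.

A Fejér mean $\widetilde\Gamma$ of polynomial degree then satisfies $|\widetilde\Gamma-\Gamma|\le1/n$ and $|\widetilde\Gamma|\le n^2$. It has polynomially many terms, with coefficients at most $n^2$ and polynomially bounded frequencies in $\mathbb Z\times\mathbb R^2$. Hence
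$$g=\mathbf 1_{\Delta>0}\,\big(\widetilde\Gamma(J_+)-\widetilde\Gamma(J_-)\big)$$
is a combination of elements of $\mathcal G^2_{n^{O(1)}}$ of the kind allowed in Lemma B.1.

We have $|g-h|\le2/n$ on $D$, and $g=h=0$ where $\Delta\le0$. On the rest of $B_n$, $|g-h|\le3n^2$, and this set has measure at most $3n^{-3}$ by (6). Thus $[g-h]=O(n^{-q})$. Lemmas B.1 and B.3 conclude. ∎

### B.4 Arbitrary Measures and Dimensions

We now prove Proposition 3.4. Project $\mu$ on a three-dimensional subspace containing $u$ and $w$. The target, and the neurons whose directions lie in this subspace, depend only on the projection of $x$. We may thus suppose that $d=3$ and that $u,w$ lie in the plane $x_3=0$.

Let $\chi$ be the projection of $\mathbb R$ on $[-n,n]$. On $B_n$, the target is equal to
$$h(x)=\min(\rho_u(x),n)\;\varphi(\chi(\langle w,x\rangle)).$$
This function depends only on $z$, vanishes for $|z|\le1$, and has a Lipschitz constant at most $n+2n^2\le n^4$. So $h\in\mathcal P_{n^4}$.

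Apply Lemma B.4 at the index $n^M$, with $M\geq4$, to the average of $\mu$ over rotations. Taking the real part gives $f\in V$, with $n^{O(M)}$ neurons, such that
$$\int_{SO(3)}\int|h(Qx)-f(Qx)|^q\,d\mu(x)\,dQ\le n^{-M}.$$
Let $\eta=n^{-5-2/q}$. The rotations with $\|Q-\mathrm{Id}\|\le\eta$ have Haar measure at least a constant times $\eta^3$. For $M$ large enough, depending only on $q$, one of them satisfies $[h\circ Q-f\circ Q]\le1/(2n)$. For this rotation we also have $[h-h\circ Q]\le(n^5\eta)^q\le1/(2n)$.

Since $\rho_v\circ Q=\rho_{Q^Tv}$, the function $f\circ Q$ belongs to $V$ and has the same number of neurons. It is the required approximation. ∎

## C Proofs of the Universality Results

**Proof of Theorem 3.1.** A limit of elements of $V$ vanishes almost everywhere on $B_1$. For the converse, it suffices to approximate a continuous $h$ with compact support disjoint from $B_1$, since such functions are dense in the stated subspace.

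By compactness, some finite sum $S=\sum_i\rho_{u_i}$ is positive on the support of $h$. The function $h/S$, extended by zero, is continuous. By the Stone–Weierstrass theorem, it is a uniform limit on the support of $\mu$ of combinations of functions $\cos(\langle\xi,x\rangle+\omega)$. Multiplying by $S$ shows that $h$ is a uniform limit of combinations of functions $\rho_{u_i}(x)\cos(\langle\xi,x\rangle+\omega)$. Each of these is in the closure of $V$, by Proposition 3.4 with $n\to\infty$.

The span of the soft-thresholding neurons consists of the functions $f(x)-f(-x)$ with $f\in V$. Let $h$ be bounded, odd and zero on $B_1$. Approximate $h/2$ by $f\in V$ in $L^q$ of the symmetrization of $\mu$. Then $f(x)-f(-x)$ approximates $h$ in $L^q(\mu)$. Symmetric truncation removes the boundedness hypothesis.

Conversely, a convergent sequence in this span has a subsequence that converges almost everywhere. Its pointwise limit, set to zero where there is no finite limit, is odd, Borel and zero on $B_1$. ∎

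**Proof of Corollary 3.2.** Every network is constant on $B_1$. Conversely, let $c(x)$ be a Borel classifier equal to $c_0$ on $B_1$, and let $(e_c)$ be the canonical basis of $\mathbb R^C$. Apply Theorem 3.1 to each coordinate of $e_{c(x)}-e_{c_0}$, for the law of $x$ conditioned on $B_R$, and take $b=e_{c_0}$. The network predicts $c(x)$ whenever all coordinate errors are below $1/2$. This has a probability arbitrarily close to 1 if $R$ is large and the approximation is accurate enough.

For the last claim, use the Bayes classifier outside $B_1$ and the most frequent class of $B_1$ inside it. ∎

**Proof of Theorem 3.3.** Since $\kappa_d(r)>0$, we have $r>1$. For $d\geq3$, a coordinate of a uniform unit vector $u$ has a density bounded by $\sqrt d$. For $\|x\|\geq r$ it follows that
$$\mathbb P_u\big(\rho_u(x)\geq n^{-3}\big)\geq\kappa_d(r)-n^{-3}\sqrt d\geq\frac1{2n}.$$
Draw $2n^2$ independent directions $u_i$ and let $S=\sum_i\rho_{u_i}$. By Fubini's theorem, they can be fixed so that
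$$\mathbb P\big(S(x)<n^{-3}\big)\le e^{-n}\le\frac1{2n}.$$

The coordinates of $Sg$ contain altogether at most $2n^4$ terms of the form treated in Proposition 3.4. Apply it to each term, with $q=1/2$ and with $n^{10}$ in place of $n$. We obtain $f_1,\dots,f_C\in V$, with $n^{O(1)}$ neurons in total, such that
$$\sum_c\mathbb E|f_c-Sg_c|^{1/2}\le2n^{-6}.$$
Markov's inequality gives
$$\mathbb P\Big(\max_c|f_c-Sg_c|\geq n^{-4}/4\Big)\le4n^{-4}\le\frac1{2n}.$$

Suppose that neither exceptional event occurs and that $g$ classifies $(x,y)$ with a margin at least $1/n$. Then $Sg$ has a margin at least $n^{-4}$, so $f$ predicts $y$. Completing the directions into a normalized tight frame multiplies the width by $d\le n$. ∎
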